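# A SHORT PROOF OF SEMILOCAL CONVERGENCE FOR A FIFTH ORDER METHOD IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jaiswal and Panday gave a semilocal convergence theorem for the fifth order method of Sharma and Gupta. It assumes a bounded, Lipschitz second derivative and a smallness condition at the starting point. We give a short, self-contained proof with the same convergence criterion, existence and uniqueness balls, and a priori error bound. After a rescaling, one central second difference of the derivative controls both the midpoint substep and the final correction. A single induction with explicit bounds then finishes the argument.

**AMS Subject Classification:** 65J15, 47J25

**Key Words:** Banach space, semilocal convergence, midpoint method, second difference, a priori error bound

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $\Omega\subseteq X$ be open and convex, and let $T:\Omega\to Y$ be twice Fréchet differentiable. We want to solve
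$$T(x)=0.$$
For Newton's method, Kantorovich [1] showed that data at the starting point can guarantee both a solution and convergence to it; see also Rall [2]. Theorems of this kind for faster methods are commonly proved by recurrence relations, as for Halley's method [3], the midpoint method [4] and a fifth order Newton method [5]. Our subject is the iteration of Sharma and Gupta [6],
$$
\begin{aligned}
y_n&=x_n-\tfrac12\Gamma_nT(x_n),\\
z_n&=x_n-[T'(y_n)]^{-1}T(x_n),\\
x_{n+1}&=z_n-\big(2[T'(y_n)]^{-1}-\Gamma_n\big)T(z_n),
\end{aligned}\tag{1}
$$
where $\Gamma_n=[T'(x_n)]^{-1}$. For a point $x_0\in\Omega$ and constants $\tau,\rho,K>0$ and $L\ge0$, assume:

- (C1) $\Gamma_0$ exists and $\|\Gamma_0\|\le\tau$;
- (C2) $\|\Gamma_0T(x_0)\|\le\rho$;
- (C3) $\|T''(x)\|\le K$ for $x\in\Omega$;
- (C4) $\|T''(x)-T''(y)\|\le L\|x-y\|$ for $x,y\in\Omega$.

Jaiswal and Panday [7, Theorem 8] treat (1) under these conditions. (They use the labels without displaying the conditions; the list above is the standard one, verified in their Section 4.) Fifth order schemes are studied under other hypotheses in [8], [9], [10], but we know of no other proof of their theorem.

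The proof in [7] uses a long integral expansion of $T(x_{n+1})$, an expansion of $T(z_n)$ quoted from [5], and five coupled scalar sequences whose analysis takes three lemmas. We replace the two expansions by the one-line identities (8) and (10), which involve the same second difference. The coupled sequences are not needed, because the final bounds can be carried through the induction directly.

Several ingredients are borrowed. Linearizing the last substep at the Newton point, the scaling inequality in Lemma 2, and the standard uniqueness argument all occur in [7]. The rescaling is an instance of affine invariance, as in Deuflhard and Heindl [11]. Identity (8) is the classical error formula for the midpoint rule.

We use the Banach lemma in the following form: if $\|I-P\|\le c<1$, then $P$ is invertible, $\|P^{-1}\|\le 1/(1-c)$ and $\|P^{-1}-I\|\le c/(1-c)$. We also need a mean value inequality.

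**Lemma 1.** *If $F$ has a $\kappa$-Lipschitz derivative on an open convex set containing $u,v,c$, then*
$$\|F(u)-F(v)-F'(c)(u-v)\|\le\frac\kappa2\big(\|u-c\|+\|v-c\|\big)\|u-v\|.$$

*Proof.* The vector on the left is $\int_0^1[F'(su+(1-s)v)-F'(c)](u-v)\,ds$, and $\|su+(1-s)v-c\|\le s\|u-c\|+(1-s)\|v-c\|$. □

The statement of the theorem involves three scalar functions. For $0\le u<2$ and $v\ge0$, abbreviate
$$t=\frac u{2-u},\qquad k=2+t,\qquad E=t^2+\frac{7v}{24},\qquad G=E+\frac{ut}2,\tag{2}$$
and put
$$p(u)=1+t+kt(3+2t),\qquad \delta(u)=\frac1{1-up(u)},\tag{3}$$
$$\varphi(u,v)=\Big(t(u+v)+\frac v8\Big)E+\Big(\frac{5v}8+ut\Big)kG+\frac u2k^2G^2.\tag{4}$$
These are exactly the functions (6)–(8) of [7], because
$$\frac2{2-u}=1+t,\quad \frac{4-u}{2-u}=k,\quad \frac{6-u}{2-u}=3+2t,\quad \frac{u^3}{2(2-u)^2}+\frac{u^2}{2(2-u)}=t^2.$$
Since $p$ increases from $p(0)=1$, the equation $up(u)=1$ has exactly one root $u_*$ in $(0,2)$, and $u_*<1$. On $(0,u_*)$ the function $\delta$ is increasing and exceeds $1$.

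**Lemma 2.** *For $0<\theta\le1$ we have $\varphi(\theta u,\theta^2v)\le\theta^4\varphi(u,v)$.*

*Proof.* The substitution multiplies $t$ by at most $\theta$ and does not increase $u$ or $k$. It therefore multiplies $E$, $G$ and both large parentheses in (4) by at most $\theta^2$. □

## 2. Recurrence Relations for the Iteration

Write $B(x,s)$ and $\overline B(x,s)$ for the open and closed balls with centre $x$ and radius $s$. We first estimate one step.

**Lemma 3.** *Assume (C3) and (C4). Let $x\in\Omega$ and $\sigma,\eta>0$, and suppose that $\Gamma=[T'(x)]^{-1}$ exists with $\|\Gamma\|\le\sigma$ and $\|\Gamma T(x)\|\le\eta$. Suppose also that*
$$a=K\sigma\eta<u_*,\qquad b\ge L\sigma\eta^2,\qquad \overline B(x,p(a)\eta)\subseteq\Omega.$$
*Then one step of (1) from $x$ is well defined, its points $y,z,x_+$ lie in this ball, and $\Gamma_+=[T'(x_+)]^{-1}$ exists with*
$$\|\Gamma_+\|\le\delta(a)\sigma,\qquad \|\Gamma_+T(x_+)\|\le\delta(a)\varphi(a,b)\eta.\tag{5}$$

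*Proof.* Let $F(\xi)=\eta^{-1}\Gamma T(x+\eta\xi)$. Its domain is convex and contains $\overline B(0,p(a))$. We have $F'(0)=I$, $\|F(0)\|\le1$ and $\|F''\|\le a$, and $F''$ is $b$-Lipschitz. The map $\xi\mapsto x+\eta\xi$ carries the step for $F$ from $0$ to the step for $T$ from $x$, so we let $y,z,x_+$ denote the points for $F$. Take $t,k,E,G$ from (2) at $(u,v)=(a,b)$. Then $t<1$ and $\frac a2(1+t)=t$.

Put $w=-F(0)$, so that $y=w/2$, and let $P=F'(y)$ and $Q=F'(w)$. Both $\|P-I\|$ and $\|Q-P\|$ are at most $a/2$. By the Banach lemma, $N=P^{-1}-I$ exists and $\|N\|\le t$. The step now reads
$$z=w+Nw,\qquad x_+=z-(I+2N)F(z).$$
Here $F(z)$ is defined because $\|z\|\le1+t\le p(a)$. As $1+2t\le k$,
$$\|z-w\|\le t,\qquad \|x_+-z\|\le k\|F(z)\|.\tag{6}$$

For $0\le s\le\frac12$, consider the second difference
$$D(s)=F'(y+sw)-2F'(y)+F'(y-sw).$$
It equals $\int_0^s[F''(y+hw)-F''(y-hw)]w\,dh$, so
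$$\|D(s)\|\le\min\{2as,\;bs^2\}.\tag{7}$$

*The midpoint substep.* Since $F(0)+Pz=0$ and $F(w)-F(0)-Pw=\int_0^{1/2}D(s)w\,ds$,
$$F(z)=\big[F(z)-F(w)-P(z-w)\big]+\int_0^{1/2}D(s)w\,ds.\tag{8}$$
By Lemma 1 with $c=y$, the bracket has norm at most $\frac a2(1+t)t=t^2$. Hence (7) gives
$$\|F(z)\|\le t^2+\min\Big\{\frac a4,\frac b{24}\Big\}\le\min\{t(3+2t),\,E\},\tag{9}$$
where we used $a\le2t$. By (6) and (3), $\|x_+\|\le p(a)$.

*The correction.* Since $PN=I-P$ and $D(\frac12)=Q-2P+I$,
$$Q(I+2N)-I=2(Q-P)N+D(\tfrac12).\tag{10}$$
This operator therefore has norm at most $at+b/4$. Write
$$F(x_+)=\big[I-Q(I+2N)\big]F(z)+\big[F(x_+)-F(z)-Q(x_+-z)\big].$$
Apply Lemma 1 with $c=w$ to the last bracket. By (6) and (9),
$$\|F(x_+)\|\le\Big(at+\frac b4\Big)E+\frac a2(2t+kE)kE\le\varphi(a,b).\tag{11}$$
The last inequality is a termwise comparison with (4), using $E\le G$ and $\frac14\le\frac58k$.

Finally, $\|F'(x_+)-I\|\le ap(a)<1$, so $F'(x_+)$ has an inverse of norm at most $\delta(a)$. The two quantities estimated in (5) are $[F'(x_+)]^{-1}\Gamma$ and $\eta[F'(x_+)]^{-1}F(x_+)$, and (5) follows. □

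To iterate the lemma, set
$$\alpha=K\tau\rho,\qquad \beta=L\tau\rho^2,$$
and, when $\alpha<u_*$,
$$r=\delta(\alpha)\varphi(\alpha,\beta),\qquad \lambda=\frac1{\delta(\alpha)},\qquad \zeta=\delta(\alpha)r.$$
The convergence criterion of [7] is
$$\alpha<u_*,\qquad \zeta<1,\qquad B(x_0,R\rho)\subseteq\Omega,\quad\text{where } R=\frac{p(\alpha)}{1-r}.\tag{12}$$
Under (12), both $\lambda$ and $\zeta$ lie in $(0,1)$, and $r=\lambda\zeta$. Define
$$\theta_n=\zeta^{(5^n-1)/4},\qquad \rho_n=\rho\lambda^n\theta_n.$$
The ratios $\rho_{n+1}/\rho_n=\lambda\zeta^{5^n}=r\theta_n^4$ are strictly decreasing. Comparison with a geometric series gives
$$\sum_{i\ge n}p(\alpha)\rho_i<\frac{p(\alpha)\rho_n}{1-\lambda\zeta^{5^n}},\tag{13}$$
and for $n=0$ the right side is $R\rho$.

**Lemma 4.** *Assume (C1)–(C4) and (12). Then (1) is well defined, all its points lie in $B(x_0,R\rho)$, and for every $n\ge0$:*

- (I) $\|\Gamma_n\|\le\tau\lambda^{-n}$ *and* $\|\Gamma_nT(x_n)\|\le\rho_n$;
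- (II) $\|x_{n+1}-x_n\|\le p(\alpha)\rho_n$.

*Proof.* For $n=0$, (I) consists of (C1) and (C2). Suppose that (I) holds at $n$ and (II) holds at all smaller indices. Then (13) shows that $\overline B(x_n,p(\alpha)\rho_n)\subseteq B(x_0,R\rho)$. Thus Lemma 3 applies at $x_n$ with
$$\sigma=\tau\lambda^{-n},\qquad \eta=\rho_n,\qquad a=\theta_n\alpha\le\alpha,\qquad b=\theta_n^2\beta.$$
It places $y_n,z_n,x_{n+1}$ in $\overline B(x_n,p(\alpha)\rho_n)$, which proves (II) at $n$. Together with Lemma 2, it also gives
$$\|\Gamma_{n+1}\|\le\tau\lambda^{-n-1},\qquad \|\Gamma_{n+1}T(x_{n+1})\|\le r\theta_n^4\rho_n=\rho_{n+1}.$$
This is (I) at $n+1$. □

## 3. Semilocal Convergence

We can now prove Theorem 8 of [7].

**Theorem 5.** *Let $T:\Omega\subseteq X\to Y$ be twice Fréchet differentiable on the open convex set $\Omega$, and assume (C1)–(C4) and (12). Then the sequence (1) is well defined and converges to a zero $x^*$ of $T$. All $x_n$ and $x^*$ lie in $B(x_0,R\rho)$. The set $B\big(x_0,\frac2{K\tau}-R\rho\big)\cap\Omega$ contains $x^*$ and no other zero of $T$. Moreover,*
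$$\|x_n-x^*\|\le\frac{p(\alpha)\,\rho\,\lambda^n\,\zeta^{(5^n-1)/4}}{1-\lambda\zeta^{5^n}}\qquad(n\ge0),\tag{14}$$
*and the R-order of convergence is at least five.*

*Proof.* By (II) and (13), the sequence is Cauchy, and its limit $x^*$ satisfies (14) with strict inequality. Taking $n=0$ gives $x^*\in B(x_0,R\rho)\subseteq\Omega$. By (I) and continuity of $T'$ at $x^*$,
$$\|T(x_n)\|\le\|T'(x_n)\|\rho_n\to0,$$
so $T(x^*)=0$. The right side of (14) is at most $R\rho\,\zeta^{-1/4}(\zeta^{1/4})^{5^n}$, which gives the R-order.

Next,
$$K\tau R\rho=\frac{\alpha p(\alpha)}{1-r}=\frac{1-\lambda}{1-\lambda\zeta}<1.$$
Hence $R\rho<\frac2{K\tau}-R\rho$, and $x^*$ lies in the stated uniqueness set. Let $x^{**}$ be any zero in that set, and put $d=x^{**}-x^*$. Lemma 1 with $c=x_0$ yields
$$\|d\|\le\tau\|T'(x_0)d\|\le\frac{K\tau}2\big(\|x^{**}-x_0\|+\|x^*-x_0\|\big)\|d\|.$$
The coefficient of $\|d\|$ on the right is less than $1$, so $d=0$. □

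**Remark.** In [7, (38)], the last substep is estimated with the factor $(6-u)/(2-u)$, whereas $\varphi$ is built from the smaller factor $k=(4-u)/(2-u)$. Estimate (6) shows that the smaller factor is valid, so the theorem holds with $\varphi$ as printed there.

## 4. Numerical Illustration

Take $X=Y=C[0,1]$ with the maximum norm, $\Omega=B(0,2)$, $x_0\equiv\frac43$, and
$$T(x)(s)=x(s)-\frac43+\frac s2\int_0^1\cos x(u)\,du.$$
This is the example of [7], with the constant and the sign chosen to match the derivatives and bounds used there. We may take $K=L=\frac12$. Since $\|I-T'(x_0)\|\le\frac12$ and $\|T(x_0)\|=\frac12\cos\frac43<\frac18$, we may also take $\tau=2$ and $\rho=\frac14$. Then
$$\alpha=\frac14,\qquad \beta=\frac1{16},\qquad \alpha p(\alpha)=\frac{737}{1372}<1,\qquad \zeta\approx0.0603,\qquad R\rho\approx0.5526.$$
As $\frac43+R\rho<2$, condition (12) holds. Theorem 5 gives a solution in $B(x_0,0.553)$, unique in $B(x_0,1.447)\cap\Omega$. By (14), the errors of $x_1$, $x_2$ and $x_3$ are at most $1.5\cdot10^{-2}$, $5.6\cdot10^{-9}$ and $8.2\cdot10^{-40}$, respectively.
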